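\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\CoR}{\mathrm{Co}(\mathcal{R})}
\newcommand{\brho}{\boldsymbol{\rho}}

\begin{document}
\title{Flow-Level Stability with MAC-Layer Queues:\\ A Short Proof of the Separation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghaderi, Ji and Srikant showed that back-pressure scheduling with logarithmic weights of MAC-layer queues stabilizes a wireless network with file arrivals and departures. Their theorem covers every load strictly inside the capacity region and every ingress queue-based congestion control whose windows stay between one and a constant. We give a short proof of it in their model (fixed routes, mixtures of geometric file sizes, links that may idle, and an unbounded weight function). The proof applies the Lyapunov function to the true backlog, which packet injection leaves unchanged, and consists of one drift estimate. The same estimate, together with a count of cut crossings, proves their CSMA theorem for unit-rate links with a conflict graph and sub-logarithmic weights, without any mixing-time analysis. In that slotted model, it also shows that the links need not know the largest queue length.
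\end{abstract}

\section{Introduction}
The back-pressure algorithm of Tassiulas and Ephremides \cite{TE} is throughput optimal when the scheduler sees the whole backlog. In a network that carries files, much of the backlog waits at the Transport layer, and the scheduler sees only what congestion control has released to the MAC layer. Flow-level stability in this setting was obtained for $\alpha$-fair congestion control in, e.g., \cite{LSS}, \cite{MS}. Ghaderi, Ji and Srikant \cite{GJS} then proved a separation theorem: with link weights that are differences of logarithms of MAC-layer queue lengths, any ingress queue-based control with bounded, nonzero windows will do. The case of bounded file sizes is treated in \cite{GS12}.

The proof in \cite{GJS} uses the Lyapunov function $\sum_k G(\E[Q_k\mid\mS])$, where $Q_k$ is the total backlog of queue $k$, $\mS$ is the state, and $G$ is the integral of the weight function. The expected backlog jumps when packets enter the MAC layer, so the mean and the second moment of these jumps have to be worked out (Lemma~1 and Appendix~A there). The proof then bounds the wasted service in terms of the expected backlog (Lemma~2). Finally, it introduces a second family of link weights and a second max weight schedule, and compares them with the real ones (Lemma~3 and the argument after it).

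\textit{We move the expectation outside and use $\E[\sum_k G(Q_k)\mid\mS]$. A packet that passes from the Transport layer to the MAC layer does not change $Q_k$, so the injection process never has to be analyzed.} Congestion control enters only through the fact that each unfinished file has a packet in its ingress queue. We also replace the weight of $Q_k$ by that of the MAC-layer queue in the first step, so only the schedule that the algorithm really uses appears. The whole argument is Lemma~\ref{lem:drift} followed by Foster's criterion. The function $G$, and the insight that logarithms turn the hidden backlog into a bounded error, are taken from \cite{GJS}. The rest of the drift calculation is the classical one \cite{TE}, \cite{ESP}.

A second theorem of \cite{GJS} concerns a CSMA implementation for unit-rate links with a conflict graph and sub-logarithmic weights. Following \cite{RSS}, \cite{SS}, \cite{GS10}, it is proved through a spectral gap bound and an adiabatic theorem. That method needs every weight to move slowly, which is enforced by a floor depending on the largest queue in the network. We replace both tools by the fact that a path leaves a set at most once more often than it enters it. This argument works with or without the floor. Shah and Shin \cite{SS} conjectured that the floor is unnecessary for their continuous-time algorithm, and an informal fluid argument in \cite{GBW} points the same way. Shah, Shin and Tetali \cite{SST} avoid the global information with a different algorithm, which learns the weights of its neighbors. Our result is for the slotted algorithm of \cite{GJS}; we do not treat continuous time.

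Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:stab} contains the complete proof of the separation theorem. Section~\ref{sec:csma} deals with CSMA, and Section~\ref{sec:concl} concludes. The appendix shows that two conventions which \cite{GJS} uses tacitly, and which we state explicitly, cannot be omitted.

\section{System Model}\label{sec:model}
The model is that of \cite{GJS}, in lighter notation.

\subsection*{Model of wireless network}
There are $N$ nodes and $L\le N^2$ directed links, and time is slotted. A schedule specifies how many packets each link may send in a slot. Let $\mR$ be the finite set of schedules, $\CoR$ its convex hull, and $r$ the largest link rate. Each link has a positive rate in some schedule. Links may idle, in the sense that every nonnegative vector below a point of $\CoR$ belongs to $\CoR$. In particular, $\CoR$ contains the unit vectors.

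Each source sends files to its destination along a fixed route. The numbers of file arrivals are i.i.d.\ over slots, independent across sources, and have finite second moments. Each file independently receives one of finitely many types, with probabilities that may depend on the source. The size of a file of type $i$ is geometric with mean $1/\eta_i$ packets. Put $m=\max_i 1/\eta_i$.

\subsection*{Model of Transport and MAC layers}
A file waits at the Transport layer of its source, which injects its packets into the MAC-layer ingress queue. Each file has a time-varying congestion window, of size between $1$ and a constant $\mathcal{W}_{cong}$. Injection continues until the file's packets in the ingress queue fill its window, or the file has nothing left to inject. We call a file \textit{unfinished} if it still has packets at the Transport layer. MAC-layer queues are served by any nonidling discipline.

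\subsection*{Routing and queue dynamics}
Each node $u$ keeps a queue $k=(u,d)$ for each destination $d\ne u$ in its routing table. This queue transmits over a link $\ell(k)$ into the next queue $k^+$ on the route. On the last hop, $k^+$ is a fictitious queue that is always empty and is left out of all sums. Routes are acyclic.

Let $q_k(t)$ be the MAC-layer length of queue $k$ at the start of slot $t$, and let $q_{\max}(t)=\max_k q_k(t)$. The total backlog $Q_k(t)$ is $q_k(t)$ plus the number of Transport-layer packets waiting to enter $k$. If the scheduler offers rate $x_k(t)\le r$ to queue $k$, then $z_k(t)=\min\{x_k(t),q_k(t)\}$ packets leave it. Thus
\begin{equation}\label{eq:dyn}
\Delta_k(t):=Q_k(t+1)-Q_k(t)=A_k(t)-z_k(t)+\sum_{j:\,j^+=k}z_j(t),
\end{equation}
where $A_k(t)$ is the total size of the files that arrive for queue $k$ in slot $t$. It is independent of the past, has a finite second moment, and has mean $\rho_k$, the load of queue $k$ (zero unless $k$ is an ingress queue). We have
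\[
|\Delta_k(t)|\le B_k(t):=A_k(t)+Nr .
\]

The capacity region $\mC$ \cite{NMR}, \cite{GJS} consists of the load vectors $\brho$ for which there are rates $\mu_k\ge0$ with
\begin{equation}\label{eq:cap}
\rho_k\le\mu_k-\sum_{j:\,j^+=k}\mu_j\quad\text{for all }k,
\qquad
\Bigl(\sum_{k:\,\ell(k)=l}\mu_k\Bigr)_{l}\in\CoR .
\end{equation}

\section{Description of Scheduling Algorithm}\label{sec:alg}
The weight function is $g(x)=\log(1+x)/h(x)$, where $h$ is nondecreasing, $h(0)>0$, and $g$ is increasing, concave and unbounded. The choice $h\equiv1$ is allowed. For $0\le x\le y$,
\begin{equation}\label{eq:g}
0\le g(y)-g(x)\le\frac{1}{h(x)}\log\frac{1+y}{1+x}\le\frac{y-x}{h(0)(1+x)} .
\end{equation}
In each slot, define the pressure of a queue, the weight of a link, and the maximum weight by
\[
p_k=g(q_k)-g(q_{k^+}),\qquad w_l=\max_{k:\,\ell(k)=l}p_k,\qquad w^*=\max_{s\in\mR}\,w\cdot s .
\]
(Links that no queue uses are deleted.) The algorithm chooses a schedule $s$ that attains $w^*$, and offers the rate $s_l$ of each link $l$ to a queue that attains $w_l$. Ties are broken at random. Under this algorithm, therefore, $\sum_k x_kp_k=w^*$.

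\section{System Stability}\label{sec:stab}
The network is described by a countable Markov chain $\mS(t)$, specified below. We call it \textit{stable} if some finite set of states has a finite mean return time from every initial state. The chain then enters a positive recurrent class with probability one, which is the notion of stability in \cite{TE}, \cite{GJS}. Every file in the network has a packet in some MAC-layer queue, so the number of files is stable as well.

\begin{theorem}[{\cite[Theorem 1]{GJS}}]\label{thm:main}
In the model of Section~\ref{sec:model}, let $\brho$ lie strictly inside $\mC$. Then the network is stable under the algorithm of Section~\ref{sec:alg}, for every ingress queue-based congestion control with windows between $1$ and $\mathcal{W}_{cong}$ and every nonidling service discipline.
\end{theorem}

\subsection*{Order of events and state of the system}
A slot consists of packet transmissions, then file arrivals, then injections. As in \cite{GJS}, the state $\mS(t)$ records the contents and order of the MAC-layer queues. For each file at a source, it also records the type, the window, and whether the file is unfinished. It does not record how many packets remain at the Transport layer. Windows, service order and schedules are determined by the state and by independent randomization. For each $b$, finitely many states have $q_{\max}\le b$. Let $\mF_t$ be generated by $\mS(0),\dots,\mS(t)$, and write $\E_t=\E[\,\cdot\mid\mF_t]$.

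A geometric file size can be generated by tossing a coin for each packet to decide whether it is the last. The history up to time $t$ involves only the coins of packets already injected. So, given $\mF_t$, the remainders of the unfinished files are independent geometric variables, with means at most $m$ that are recorded in $\mS(t)$. Each unfinished file has filled its window, and hence has a packet in its ingress queue. Therefore
\begin{equation}\label{eq:hidden}
\E_t[Q_k(t)-q_k(t)]\le m\,q_k(t).
\end{equation}

\subsection*{Lyapunov analysis}
Let $G(x)=\int_0^xg(y)\,dy$, and define
\[
V(t)=\sum_kG(Q_k(t)),\qquad v(\mS(t))=\E_tV(t).
\]
The last expression is a function of $\mS(t)$, because $\mS(t)$ determines the conditional law of $Q(t)$. Each $V(t)$ is integrable, since $G(x)\le x^2/h(0)$. By the tower property, $v$ and $V$ have the same drift: for every $T\ge1$,
\begin{equation}\label{eq:tower}
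\E_t\bigl[v(\mS(t+T))-v(\mS(t))\bigr]=\E_t\bigl[V(t+T)-V(t)\bigr].
\end{equation}

We use Foster's criterion in the following form (see \cite{MT}). \textit{Suppose that $v\ge0$ has a finite one-step drift at every state. If each state outside a finite set has an integer $T\ge1$ for which the $T$-step drift is at most $-T$, then the chain is stable.} Indeed, at the successive sampling times $t$, the process $v(\mS(t))+t$ is a nonnegative supermartingale until it reaches the finite set. In this section, $T=1$.

\begin{lemma}\label{lem:drift}
Let $\brho\in(1-\epsilon)\mC$ with $0<\epsilon<1$. Under any scheduler,
\[
\E_t[V(t+1)-V(t)]\le C+(1-\epsilon)\,w^*(t)-\E_t\sum_kx_k(t)p_k(t),
\]
where $C=\sum_k\bigl(r\,g(r)+(m\,\E B_k+\E B_k^2)/h(0)\bigr)$.
\end{lemma}

\begin{proof}
We omit the argument $t$. By (\ref{eq:g}), $g$ is Lipschitz with constant $1/h(0)$. Using this, and then (\ref{eq:g}) for $q_k\le Q_k$, we get
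\[
G(Q_k+\Delta_k)-G(Q_k)\le g(Q_k)\Delta_k+\frac{B_k^2}{h(0)}
\le g(q_k)\Delta_k+\frac{1}{h(0)}\Bigl(B_k\,\frac{Q_k-q_k}{1+q_k}+B_k^2\Bigr).
\]
The variable $B_k$ is independent of $(\mF_t,Q_k)$. By (\ref{eq:hidden}), the last bracket therefore has conditional mean at most $m\,\E B_k+\E B_k^2$.

It remains to bound $\sum_kg(q_k)\Delta_k$. Collecting the terms of (\ref{eq:dyn}) that contain each $z_k$ gives
\[
\sum_kg(q_k)\Delta_k=\sum_kg(q_k)A_k-\sum_kz_kp_k .
\]
Here $z_kp_k\ge x_kp_k-r\,g(r)$, because $z_k<x_k$ forces $q_k<r$ and so $p_k\le g(r)$. Finally, take $\mu$ as in (\ref{eq:cap}) for the load $\brho/(1-\epsilon)$. Collecting terms in the same way,
\[
\E_t\sum_kg(q_k)A_k=\sum_kg(q_k)\rho_k\le(1-\epsilon)\sum_k\mu_kp_k\le(1-\epsilon)\sum_k\mu_kw_{\ell(k)}\le(1-\epsilon)\,w^*. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pressures along the route that starts at a longest queue add up to $g(q_{\max})$, and there are fewer than $N$ of them. Each is at most $w^*$, since $\CoR$ contains the unit vectors. Hence
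\begin{equation}\label{eq:path}
w^*\ge g(q_{\max})/N .
\end{equation}
Choose $\epsilon\in(0,1)$ with $\brho\in(1-\epsilon)\mC$. The algorithm has $\sum_kx_kp_k=w^*$, so (\ref{eq:tower}) and Lemma~\ref{lem:drift} give
\begin{equation}\label{eq:final}
\E_t\bigl[v(\mS(t+1))-v(\mS(t))\bigr]\le C-\frac{\epsilon}{N}\,g(q_{\max}(t)).
\end{equation}
The right-hand side is at most $-1$ outside a finite set of states, and Foster's criterion applies.
\end{proof}

\begin{remark}
Summing (\ref{eq:final}) gives $\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\,g(q_{\max}(t))\le NC/\epsilon$. This bound does not depend on $\mathcal{W}_{cong}$. The upper limit on the windows served only to make the sets $\{q_{\max}\le b\}$ finite.
\end{remark}

\begin{remark}
The proof also covers the extensions in Remarks~2 and~3 of \cite{GJS}. If windows react to queue lengths with a bounded delay, add the delayed lengths to the state. The sets $\{q_{\max}\le b\}$ stay finite, because $q_k(t-j)\le q_k(t)+jr$. If file sizes have an arbitrary distribution on $\{1,\dots,m\}$, add to the state the number of packets that each unfinished file has injected. The state then determines the conditional law of $Q(t)$, and (\ref{eq:hidden}) still holds.
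\end{remark}

\section{Distributed Implementation}\label{sec:csma}
We now use Lemma~\ref{lem:drift} to prove the CSMA results of \cite{GJS}. In this section links have unit rate, and $\mR$ consists of the indicator vectors of the independent sets of a conflict graph on the links.

\subsection{CSMA Algorithm for Multihop Networks}
Fix $\theta\in[0,1]$. Define $\tilde p_k$ and $\tilde w_l$ like $p_k$ and $w_l$, with each value $g(q)$ replaced by $\max\{g(q),\theta g(q_{\max})\}$. Then
\begin{equation}\label{eq:floor}
|\tilde p_k-p_k|\le\theta g(q_{\max}),\qquad|\tilde w_l|\le g(q_{\max}).
\end{equation}
The schedule $s(t)$ of slot $t$ is obtained from $s(t-1)$, which is now part of $\mS(t)$, as follows.
\begin{enumerate}
\item A \textit{decision schedule} is drawn from a fixed distribution on $\mR$, independently of the past. It contains any given link with probability at least $\alpha>0$.
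\item Let $U$ be the set of links in the decision schedule that have no conflicting link active in $s(t-1)$. Independently, each $l\in U$ is active in slot $t$ with probability $e^{\tilde w_l(t)}/(1+e^{\tilde w_l(t)})$. The links outside $U$ keep their status.
\item Each active link $l$ serves a queue that attains $\tilde w_l(t)$.
\end{enumerate}
The basic algorithm of \cite{GJS} uses one uniformly chosen link as the decision schedule. The distributed version generates the decision schedule by the handshake of \cite{NTS}. Both take $\theta=\epsilon/(4N^3)$, so the next statement contains Theorem~2 and Corollary~1 of \cite{GJS}. The condition $h\to\infty$ is also needed there (see Remark~1 and Appendix~F of \cite{GJS}).

\begin{theorem}\label{thm:csma}
Suppose that $h(x)\to\infty$ as $x\to\infty$, that $0<\epsilon<1/3$, and that $0\le\theta\le\epsilon/(4N^3)$. Then the network is stable under the CSMA algorithm for every $\brho\in(1-3\epsilon)\mC$, with any congestion control and service discipline as in Theorem~\ref{thm:main}.
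\end{theorem}

The value $\theta=0$ is allowed for every $\epsilon$, which gives the following.

\begin{corollary}
If $h(x)\to\infty$, the CSMA algorithm with $\theta=0$, which makes no use of $q_{\max}$, stabilizes this network for every $\brho$ strictly inside $\mC$.
\end{corollary}

\subsection{Proof of Throughput Optimality}
As in \cite{SS}, \cite{SST}, we compute the drift over a long block of slots and compare the schedules with the chain whose weights are frozen at the start of the block. Our comparison is much cruder than theirs: we bound only the total time spent in each schedule, and only up to a large factor.

\subsection*{A cut lemma}
The next lemma uses the balance of probability flow across a cut \cite{Kelly}. It is a finite-horizon, history-dependent relative of the entrywise perturbation bound for stationary distributions \cite{OC}. A stationary comparison of that kind is applied to medium access in \cite{SST}.

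\begin{lemma}\label{lem:cut}
Let $P$ be a transition matrix on $n$ states, and let $\pi$ be a positive function such that $\pi(s)P(s,s')$ is symmetric. Suppose that the pairs with $\pi(s)P(s,s')\ge c>0$ form a connected graph on the states. Let $X_t$ be an adapted process, $\tau$ a stopping time bounded by a constant $T$, and $\Lambda\ge1$. Suppose that on $\{t<\tau\}$, for all $s'$,
\[
\Lambda^{-1}P(X_t,s')\le\Prob(X_{t+1}=s'\mid\mF_t)\le\Lambda P(X_t,s').
\]
Then, with $\pi_{\max}=\max_s\pi(s)$,
\[
\nu(s):=\E\,\#\{0\le t<\tau:X_t=s\}\le\Lambda^{2n}\,\pi(s)\Bigl(\frac{T}{\pi_{\max}}+\frac nc\Bigr).
\]
\end{lemma}

\begin{proof}
Number the states $1,\dots,n$ so that $f_i=\nu(i)/\pi(i)$ is nonincreasing. Fix $i<n$, and put $\Phi=\sum_{s\le i<s'}\pi(s)P(s,s')\ge c$. In the first $\tau$ steps, the expected number of exits from $\{1,\dots,i\}$ is at least $\Lambda^{-1}f_i\Phi$. By symmetry of $\pi(s)P(s,s')$, the expected number of entrances is at most $\Lambda f_{i+1}\Phi$. On every path, exits exceed entrances by at most one. Hence $f_i\le\Lambda^2(f_{i+1}+1/c)$, and iteration gives $f_1\le\Lambda^{2n}(f_n+n/c)$. Finally, $f_n\le T/\pi_{\max}$, because $f_n$ is the smallest ratio.
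\end{proof}

\subsection*{The chain with frozen weights}
Let $P_w$ be the transition matrix of the schedule when the weights equal a fixed vector $w$. Given the decision schedule, the chain moves from $s$ to each $s'$ that agrees with $s$ outside $U$ with probability
\[
\prod_{l\in U}\frac{e^{w_ls'_l}}{1+e^{w_l}} .
\]
Such an $s'$ determines the same set $U$ as $s$, since no two links of the decision schedule conflict. Averaging over the decision schedule yields three facts.
\begin{itemize}
\item[(a)] With $\pi(s)=e^{w\cdot s}$, the quantity $\pi(s)P_w(s,s')$ is symmetric.
\item[(b)] If every $w_l$ changes by at most $a$, each entry of $P_w$ changes by a factor between $e^{-La}$ and $e^{La}$. Indeed, the logarithm of each factor above is $1$-Lipschitz in $w_l$.
\item[(c)] If all $|w_l|\le\gamma$, and $s'$ is $s$ with one active link turned off, then $\pi(s)P_w(s,s')\ge c:=\alpha2^{-L}e^{-2L\gamma}$. Indeed, that link is in $U$ with probability at least $\alpha$, each factor is at least $e^{-\gamma}/2$, and $\pi(s)\ge e^{-L\gamma}$. These pairs connect every schedule to the empty one.
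\end{itemize}

\subsection*{Throughput optimality}
\begin{proof}[Proof of Theorem~\ref{thm:csma}]
Fix an initial state, and put
\[
\gamma=g(q_{\max}(0)),\qquad T=\lceil e^{3L\gamma}\rceil,\qquad n=|\mR|,\qquad\delta=\frac{\epsilon}{11\,nLN}.
\]
The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\gamma\to\infty$, uniformly over initial states.

\textit{Step 1: the weights move by $o(\gamma)$.} Let $D_t=\max_k|g(q_k(t))-g(q_k(0))|$ and $D=\max_{t\le T}D_t$. Let $Y_k=\sum_{t<T}B_k(t)$, so that $Y_k\ge T$. A MAC-layer queue loses at most one packet per slot, so for $t\le T$,
\[
q_k(0)-Y_k\le q_k(t)\le Q_k(t)\le Q_k(0)+Y_k .
\]
Since $g$ is concave and $g(0)=0$, it is subadditive. Hence $D\le\sum_k\bigl(g(Q_k(0))-g(q_k(0))+g(Y_k)\bigr)$. By (\ref{eq:g}), (\ref{eq:hidden}) and Jensen's inequality,
\[
\E D\le\sum_k\Bigl(\frac{m}{h(0)}+g(T\,\E B_k)\Bigr)=o(\log T)=o(\gamma),
\]
where we used $h\to\infty$. Let $\tau$ be the smaller of $T$ and the first time at which $D_t>\delta\gamma$. By Markov's inequality, $\Prob(\tau<T)=o(1)$. For $t<\tau$ and every link $l$,
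\begin{equation}\label{eq:slow}
|\tilde w_l(t)-\tilde w_l(0)|\le2\delta\gamma .
\end{equation}

\textit{Step 2: most slots have a heavy schedule.} Apply Lemma~\ref{lem:cut} to $X_t=s(t-1)$ and $P=P_{\tilde w(0)}$. By (a)--(c), (\ref{eq:floor}) and (\ref{eq:slow}), its hypotheses hold with $\Lambda=e^{2L\delta\gamma}$. Since $\pi_{\max}\le e^{L\gamma}$, we have $n/c=O(T/\pi_{\max})$, and so
\[
\nu(s)=O\bigl(T\,e^{4nL\delta\gamma}\,\pi(s)/\pi_{\max}\bigr).
\]
Call $s$ \textit{heavy} if $\tilde w(0)\cdot s$ is within $5nL\delta\gamma$ of its maximum over $\mR$. Every other $s$ has $\nu(s)=O(Te^{-nL\delta\gamma})=o(T)$. Call a slot $t<T$ \textit{good} if $t<\tau$ and $s(t)$ is heavy. The expected number of slots $t<T$ that are not good is at most
\[
T\,\Prob(\tau<T)+1+\sum_{s\text{ not heavy}}\nu(s)=o(T),
\]
where the $1$ accounts for the shift $s(t)=X_{t+1}$.

\textit{Step 3: the drift.} Let $Z(t)=(1-3\epsilon)w^*(t)-\sum_kx_k(t)p_k(t)$. In a good slot, (\ref{eq:slow}) shows that $\tilde w(t)\cdot s(t)$ is within $(5n+4)L\delta\gamma\le9nL\delta\gamma$ of $\max_s\tilde w(t)\cdot s$. By (\ref{eq:floor}),
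\[
\sum_kx_k(t)p_k(t)\ge w^*(t)-9nL\delta\gamma-2L\theta\,g(q_{\max}(t)).
\]
By (\ref{eq:path}), we have $2L\theta\,g(q_{\max}(t))\le\epsilon w^*(t)$, and also $w^*(t)\ge(1-\delta)\gamma/N$ because $t<\tau$. As $\delta\le1/11$, a good slot has
\[
Z(t)\le-2\epsilon w^*(t)+9nL\delta\gamma\le-\frac{20}{11}\,\frac{\epsilon\gamma}{N}+\frac{9}{11}\,\frac{\epsilon\gamma}{N}=-\frac{\epsilon\gamma}{N}.
\]
Every slot $t<T$ has $Z(t)\le2L\,g(q_{\max}(t))\le2L(\gamma+D)$. Now sum Lemma~\ref{lem:drift} over the block, with $3\epsilon$ in place of $\epsilon$. Steps 1 and 2 give
\[
\E[V(T)-V(0)]\le CT+\sum_{t<T}\E Z(t)\le CT-\Bigl(\frac{\epsilon}{N}-o(1)\Bigr)\gamma T .
\]
This is at most $-T$ when $\gamma$ is large, that is, outside a finite set of states. Stability follows from (\ref{eq:tower}) and Foster's criterion.
\end{proof}

\section{Conclusions}\label{sec:concl}
In the model of \cite{GJS}, the separation of congestion control from scheduling rests on two facts. Injection does not change the total backlog, and the hidden part of that backlog is on average at most a constant times the visible part. With logarithmic weights, these facts reduce flow-level stability to the packet-level drift calculation. For slotted CSMA with sub-logarithmic weights, the only further ingredient is a bound on the time spent in schedules of low weight, which a count of cut crossings provides.

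\appendices
\section{The Two Conventions}
The proof in \cite{GJS} discards links of negative weight when it compares with the capacity region, and it evaluates $g^{-1}$ at arbitrarily large arguments. It thus assumes that links may idle and that $g$ is unbounded. The examples below are not used in our proofs. They show that Theorem~\ref{thm:main} fails if either convention is omitted.

\textit{Links that cannot idle.} Take a two-hop route with $\mR=\{(0,0),(2,1)\}$ and $h\equiv1$. Every load in $(0,1)$ is strictly inside the capacity region as defined in \cite{GJS}. The schedule $(2,1)$ has weight $2g(q_1)-g(q_2)$, so it is chosen only if $(1+q_1)^2\ge1+q_2$. Once $q_2\ge4$, this forces $q_1\ge2$, and each use of the schedule increases $q_2$ by one. Thus either $q_2\to\infty$ or service eventually stops.

\textit{Bounded weights.} Take $h(x)=(1+x)\log(1+x)/x$ with $h(0)=1$, so that $g(x)=x/(1+x)$. Take two single-hop links with $\mR=\{(0,0),(3,0),(0,1)\}$, and let files of one packet arrive as Bernoulli processes of rates $1/2$ and $3/5$. This load is strictly inside $\mC$, since $1/6+3/5<1$. As $3g(1)>\sup g$, the first link is served whenever its queue is nonempty. It therefore takes half of the slots, and the second queue is unstable.

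\end{document}
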